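\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\risk}{\mathscr{L}}

\title{A Short Proof of Global Convergence for Three-layer\\
Neural Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the mean field scaling, the training of a wide neural network is
described by a nonlinear system of differential equations. For three-layer
networks with i.i.d.\ initialization, Pham and Nguyen proved that if this
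system converges in a suitable sense, then it reaches a global optimum, even
for certain non-convex losses. Most of their proof goes into showing that the
first layer's weights have full support at every finite time. This requires
building a second dynamics and identifying it with the original one.

We give a short, self-contained proof of their theorem in which no auxiliary
dynamics appears. The centered initial weights of the second layer form the
zero operator. Once they are subtracted, two first-layer neurons can be
\textit{compared directly} by Gronwall's inequality, and Brouwer's theorem
gives full support. The proof applies to every neuronal embedding of the
initialization and needs a slightly weaker convergence assumption.
\end{abstract}

\section{Introduction}

The mean field (MF) limit replaces a wide neural network under training by a
deterministic evolution in which all weights move nonlinearly. For two-layer
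networks, it explains why gradient descent can find global optima
\cite{mei,chizat}. The first such guarantee for three layers is the main
theorem of Pham and Nguyen \cite[Theorem 8]{pham2021}.

Their strategy is the following. If the first layer's weights fill out $\R^d$,
then its neurons span a dense space of functions, and the second layer can only
come to rest at a global optimum. The difficulty is to show that training
preserves full support. A first-layer weight does not obey a closed equation:
it is coupled to all the outgoing weights of its neuron, and these are
initialized differently for different neurons. In \cite{pham2021} this is
resolved by a long measurability argument, which represents the weights of all
three layers as functions of their initial values.

We show that this representation can be bypassed. After recalling the MF limit
in Section \ref{sec:setup} and stating the theorem in Section \ref{sec:main},
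we prove it in two steps.

\paragraph*{Step 1 (Lemmas \ref{lem:zero} and \ref{lem:dense}):}
A computation with four entries of the initial weight matrix shows that its
centered part exerts no force on the first layer. The distance between two
first-layer weights at time $t$ is then at most a constant times their initial
distance. Since each weight travels a bounded distance, Brouwer's theorem shows
that the weights remain dense. This step contains the simplification.

\paragraph*{Step 2 (Theorem \ref{thm:main}):}
We let $t\to\infty$ and apply universal approximation. Here we follow
\cite{pham2021}, with one estimate serving for both the forward and the
backward pass.

\medskip
The complete proof is Appendix \ref{app:proof}. It uses no result of
\cite{pham2021}. Beyond basic integration theory, it needs only Gronwall's
inequality and Brouwer's theorem: a continuous map of a closed Euclidean ball
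into itself has a fixed point. Section \ref{sec:discussion} compares it with
earlier proofs.

\paragraph*{Notations.}
We write $K$ for a finite constant, and $K_t$ for one that may also depend on a
time horizon $t$. Their values can differ between occurrences. The Euclidean
norm is $|\cdot|$.

\section{Three-layer networks in the mean field limit}\label{sec:setup}

The neurons of the two hidden layers are indexed by probability spaces
$(\Omega_1,P_1)$ and $(\Omega_2,P_2)$, from which we draw independent samples
$C_1$ and $C_2$. A parameter $W=(w_1,w_2,w_3)$ consists of measurable functions
$w_1:\Omega_1\to\R^d$, $w_2:\Omega_1\times\Omega_2\to\R$ and
$w_3:\Omega_2\to\R$. The space $\Omega_1\times\Omega_2$ carries the product
measure or, more generally, any extension of it for which Fubini's theorem
holds (see Remark \ref{rem:fubini}). Null sets of neurons are discarded without
comment.

On input $x\in\R^d$, the network computes
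\begin{align*}
H_2(x,c_2;W)&=\E_{C_1}\big[w_2(C_1,c_2)\,\varphi_1(\langle w_1(C_1),x\rangle)\big],\\
H_3(x;W)&=\E_{C_2}\big[w_3(C_2)\,\varphi_2(H_2(x,C_2;W))\big],
\qquad \hat y(x;W)=\varphi_3(H_3(x;W)).
\end{align*}
The data is $Z=(X,Y)\in\R^d\times\R$, and $\mathcal P_X$ is the law of $X$. For
a loss $\loss:\R\times\R\to\R_{\ge0}$, the objective is
$\risk(W)=\E_Z[\loss(Y,\hat y(X;W))]$. For $z=(x,y)$ and $u\in\R^d$, the
backward pass is given by
\begin{align*}
\Delta_3^H(z;W)&=\partial_2\loss(y,\hat y(x;W))\,\varphi_3'(H_3(x;W)),\\
\Delta_2^H(z,c_2;W)&=\Delta_3^H(z;W)\,w_3(c_2)\,\varphi_2'(H_2(x,c_2;W)),\\
G(u,c_2;W)&=\E_Z\big[\Delta_2^H(Z,c_2;W)\,\varphi_1(\langle u,X\rangle)\big].
\end{align*}
Along a trajectory $W(t)$ we abbreviate $G_t(u,c_2)=G(u,c_2;W(t))$, and $\nabla$
is the gradient in $u$. The \textit{MF ODEs}, started from
$W(0)=(w_1^0,w_2^0,w_3^0)$, are
\begin{align}
\partial_t w_3(t,c_2)&=-\xi_3\,\E_Z\big[\Delta_3^H(Z;W(t))\,\varphi_2(H_2(X,c_2;W(t)))\big],\label{eq:w3}\\
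\partial_t w_2(t,c_1,c_2)&=-G_t(w_1(t,c_1),c_2),\label{eq:w2}\\
\partial_t w_1(t,c_1)&=-\E_{C_2}\big[w_2(t,c_1,C_2)\,\nabla G_t(w_1(t,c_1),C_2)\big].\label{eq:w1}
\end{align}
These are the equations of \cite[Section 2.2]{pham2021}, with the learning
rates $\xi_1=\xi_2=1$ and $\xi_3\in\{0,1\}$ of \cite[Theorem 8]{pham2021}.

\begin{assumption}[Regularity]\label{as:reg}
The functions $\varphi_1,\varphi_2,\varphi_1',\varphi_2',\varphi_3'$ and
$\partial_2\loss(y,\cdot)$, for every $y$, are bounded by $K$ and are
$K$-Lipschitz. Neither $\varphi_2'$ nor $\varphi_3'$ has a zero. Almost surely
$|X|\le K$.
\end{assumption}

\section{Convergence to global optima}\label{sec:main}

\subsection{I.i.d.\ initialization}

Let $\rho^1$ be a probability measure on $\R^d$, and let $\rho^2,\rho^3$ be
probability measures on $[-K,K]$.

\begin{assumption}[Initialization]\label{as:init}
$W(0)$ is a neuronal embedding of the $(\rho^1,\rho^2,\rho^3)$-i.i.d.\
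initialization. That is, for any finite number of independent samples
$C_1(i)\sim P_1$ and $C_2(j)\sim P_2$, the variables
\[
w_1^0(C_1(i)),\qquad w_2^0(C_1(i),C_2(j)),\qquad w_3^0(C_2(j))
\]
are mutually independent, with laws $\rho^1$, $\rho^2$ and $\rho^3$
respectively.
\end{assumption}

\begin{rem}\label{rem:fubini}
If $w_2^0$ is measurable for the ordinary product $\sigma$-algebra, then Lemma
\ref{lem:zero} below forces $\rho^2$ to be a point mass. This is a known
obstruction for a continuum of independent variables, and it is our reason for
also allowing Fubini extensions. There are such extensions in which the rows
$w_2^0(c_1,\cdot)$ have any prescribed law and almost every pair of rows is
independent \cite{sun,podczeck}. That is all the independence we use. In an
extension, expectations over several neurons are understood as iterated
integrals, with the second layer integrated first. The proof is the same in
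both settings.
\end{rem}

\subsection{Main result: global convergence}

\begin{assumption}\label{as:conv}
The following three conditions hold.
\begin{enumerate}
\item Support: $\rho^1$ gives positive mass to every open ball of $\R^d$.
\item Convergence mode: There is a parameter
$\bar W=(\bar w_1,\bar w_2,\bar w_3)$ such that, with
\begin{align*}
e_t(c_2)=|w_3(t,c_2)-\bar w_3(c_2)|
+|\bar w_3(c_2)|\,\E_{C_1}\Big[&|w_2(t,C_1,c_2)-\bar w_2(C_1,c_2)|\\
&+|\bar w_2(C_1,c_2)|\,|w_1(t,C_1)-\bar w_1(C_1)|\Big],
\end{align*}
both of the following tend to $0$ as $t\to\infty$:
\[
\delta_t=\E_{C_2}[e_t(C_2)],\qquad
\varepsilon_t=\operatorname*{ess\,sup}_{c_1}\,\E_{C_2}|\partial_t w_2(t,c_1,C_2)|.
\]
\item Universal approximation: The functions
$\varphi_1(\langle u,\cdot\rangle)$, $u\in\R^d$, span a dense subspace of
$L^2(\mathcal P_X)$.
\end{enumerate}
\end{assumption}

Conditions (3)--(5) of \cite{pham2021} together say that
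$\E[(1+|\bar w_3(C_2)|)\,e_t(C_2)]\to0$, which implies $\delta_t\to0$. The other
hypotheses are unchanged. Hence the next statement contains
\cite[Theorem 8]{pham2021}.

\begin{thm}\label{thm:main}
Let $(W(t))_{t\ge0}$ be any solution of the MF ODEs, under Assumptions
\ref{as:reg}, \ref{as:init} and \ref{as:conv}. Suppose that one of the
following holds:
\begin{itemize}
\item (untrained third layer) $\xi_3=0$ and $\mathbb P(w_3^0(C_2)\ne0)>0$;
\item (trained third layer) $\xi_3=1$ and
$\risk(W(0))<\E_Z[\loss(Y,\varphi_3(0))]$.
\end{itemize}
Then we have the following conclusions.
\begin{itemize}
\item Case 1 (convex loss): When every $\loss(y,\cdot)$ is convex,
\[
\lim_{t\to\infty}\risk(W(t))=\inf_V\risk(V)
=\inf_{\tilde y}\E_Z[\loss(Y,\tilde y(X))].
\]
Here $V$ ranges over the parameters whose output is defined, and $\tilde y$
over the measurable functions $\R^d\to\R$.
\item Case 2 (generic non-negative loss): When $Y$ is a function of $X$ and
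$\loss$ vanishes wherever $\partial_2\loss$ does,
$\lim_{t\to\infty}\risk(W(t))=0$.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:tanh}
The standard example needs neither independence nor topology. Suppose that
$\varphi_1=\tanh$ and that the last coordinate of $X$ is $1$, so that the first
layer has a bias. Then Theorem \ref{thm:main} holds for every initialization in
which $w_2^0$ and $w_3^0$ are bounded and $w_1^0(C_1)$ has full support. We
prove this in Appendix \ref{app:tanh}. It is not used in the proof of the
theorem.
\end{rem}

\subsection{High-level idea of the proof}

Regard $G_t$ as a given field. By (\ref{eq:w2}) and (\ref{eq:w1}), the state
$(w_1(t,c),w_2(t,c,\cdot))$ of every first-layer neuron $c$ solves one and the
same Lipschitz equation. We would like to infer that neurons with close initial
values of $w_1$ stay close. The obstacle is that their initial rows
$w_2^0(c,\cdot)$ are independent, and hence not close.

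However, the row enters (\ref{eq:w1}) only through its inner products with the
functions $\nabla G_t(u,\cdot)$, and it does not enter the right-hand side of
(\ref{eq:w2}) at all. The centered initial rows are orthogonal to one another,
so almost all of them are orthogonal to any given function. By continuity in
$(t,u)$, only countably many functions need to be tested. We may therefore
subtract from each row its centered initial value, after which all rows start
from the same constant. We never need to know how $G_t$ depends on the
initialization.

Gronwall's inequality now makes $w_1^0(c)\mapsto w_1(t,c)$ a Lipschitz map on a
dense subset of $\R^d$. Its continuous extension is at bounded distance from
the identity, and is therefore onto.

\section{Discussion}\label{sec:discussion}

The closest work is \cite{pham2021}. The theorem is due to its authors, as is
the plan of combining full support at finite times with the stationarity of the
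second layer. Their proof of full support \cite[Lemmas 16 and 17]{pham2021}
fixes a particular embedding and defines a reduced dynamics by conditional
expectations. It takes continuous modifications by Kolmogorov's theorem,
constructs Borel representations of all three layers, and tracks measurability
through the forward and backward passes. It then identifies the reduced
dynamics with the true one, using stability estimates for the full nonlinear
system, and derives an integro-differential equation for the first layer. Only
then are Gronwall's inequality and a homotopy argument applied.

In our proof, everything before that last stage is replaced by Lemma
\ref{lem:zero} and a subtraction. A single inequality shows both that $w_1(t)$
is a function of $w_1(0)$ and that this function is continuous. Brouwer's
theorem is quicker to apply than the non-contractibility of the sphere, but the
two facts have the same depth, and we claim no gain there.

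The longer work \cite{nguyen} also passes through a reduced description of the
dynamics under i.i.d.\ initialization, and \cite{wu} adapts the strategy of
\cite{pham2021} to the heavy ball method. The view of a neuron as a pair
$(w_1(t,c),w_2(t,c,\cdot))$ moving in a given field appears in
\cite{pham2020}. There the pair is assumed to have full support in
$\R^d\times L^2(P_2)$ initially, so that it suffices to reverse the flow. That
assumption excludes i.i.d.\ initializations. Topological arguments for
preserving a property of the support go back to \cite{chizat} in the two-layer
case.

Lemma \ref{lem:zero} is not new in itself. It is a form of Sun's exact law of
large numbers \cite{sun}, and we prove it by the four-cycle computation
familiar from quasi-random graphs \cite{cgw}. That i.i.d.\ weights in middle
layers average out in the MF limit has been observed in several forms
\cite{araujo,nguyen,fang}. Remark \ref{rem:tanh} uses Cybenko's device of
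saturating a sigmoid \cite{cybenko}. The behavior of sigmoids at infinity also
plays a role in the two-layer analyses \cite{chizat,petit}.

Like the original, Theorem \ref{thm:main} assumes convergence and gives no
rate. The well-posedness of the MF ODEs and their approximation by finite
networks \cite[Theorems 1 and 3]{pham2021} are separate results, which we
neither use nor reprove.

\begin{thebibliography}{99}

\bibitem{araujo} D.~Ara\'ujo, R.~I. Oliveira and D.~Yukimura.
A mean-field limit for certain deep neural networks. arXiv:1906.00193, 2019.

\bibitem{chizat} L.~Chizat and F.~Bach.
On the global convergence of gradient descent for over-parameterized models
using optimal transport. \textit{NeurIPS}, 2018.

\bibitem{cgw} F.~R.~K. Chung, R.~L. Graham and R.~M. Wilson.
Quasi-random graphs. \textit{Combinatorica} 9, 1989.

\bibitem{cybenko} G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
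\textit{Mathematics of Control, Signals and Systems} 2, 1989.

\bibitem{fang} C.~Fang, J.~D. Lee, P.~Yang and T.~Zhang.
Modeling from features: a mean-field framework for over-parameterized deep
neural networks. arXiv:2007.01452, 2020.

\bibitem{mei} S.~Mei, A.~Montanari and P.-M. Nguyen.
A mean field view of the landscape of two-layer neural networks.
\textit{PNAS} 115, 2018.

\bibitem{nguyen} P.-M. Nguyen and H.~T. Pham.
A rigorous framework for the mean field limit of multilayer neural networks.
arXiv:2001.11443, 2020.

\bibitem{petit} R.~Petit, C.~Poon and G.~Peyr\'e.
On the global convergence of gradient flow for wide shallow models beyond
homogeneous nonlinearities. arXiv:2605.10775, 2026.

\bibitem{pham2020} H.~T. Pham and P.-M. Nguyen.
A note on the global convergence of multilayer neural networks in the mean
field regime. arXiv:2006.09355, 2020.

\bibitem{pham2021} H.~T. Pham and P.-M. Nguyen.
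Global convergence of three-layer neural networks in the mean field regime.
\textit{ICLR}, 2021. arXiv:2105.05228.

\bibitem{podczeck} K.~Podczeck.
On existence of rich Fubini extensions. \textit{Economic Theory} 45, 2010.

\bibitem{sun} Y.~Sun.
The exact law of large numbers via Fubini extension and characterization of
insurable risks. \textit{Journal of Economic Theory} 126, 2006.

\bibitem{wu} D.~Wu, V.~Kungurtsev and M.~Mondelli.
Mean-field analysis for heavy ball methods: dropout-stability, connectivity,
and global convergence. arXiv:2210.06819, 2022.

\end{thebibliography}

\appendix

\section{Global convergence: proofs for Section \ref{sec:main}}\label{app:proof}

\subsection{The first layer remains dense}

We begin by reading off bounds on a time interval $[0,T]$. By (\ref{eq:w3}),
$|\partial_tw_3|\le K$, so $w_3$, $\Delta_2^H$, $G_t$ and $\nabla G_t$ are
bounded by $K_T$. By (\ref{eq:w2}) and (\ref{eq:w1}), so are $\partial_tw_2$,
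$w_2$ and $\partial_tw_1$. Thus all weights are $K_T$-Lipschitz in $t$, and by
Assumption \ref{as:reg} so are $H_2$, $H_3$ and $\Delta_2^H$. Since
$\nabla G_t(u,c_2)=\E_Z[\Delta_2^H(Z,c_2;W(t))\varphi_1'(\langle u,X\rangle)X]$,
we obtain, uniformly in $c_2$:
\begin{equation}\label{eq:lip}
G_t(u,c_2)\text{ and }\nabla G_t(u,c_2)\text{ are $K_T$-bounded and
$K_T$-Lipschitz in }(t,u)\in[0,T]\times\R^d.
\end{equation}
Let $m$ be the mean of $\rho^2$, and put $f=w_2^0-m$.

\begin{lem}\label{lem:zero}
For each $h\in L^2(P_2)$, we have $\E_{C_2}[f(c,C_2)h(C_2)]=0$ for almost every
$c\in\Omega_1$.
\end{lem}

\begin{proof}
Let $F:L^2(P_2)\to L^2(P_1)$ be the integral operator with the bounded kernel
$f$. By Fubini's theorem, $FF^*$ has kernel
$k(c,c')=\E_{C_2}[f(c,C_2)f(c',C_2)]$. With independent copies $C_1'$ and
$C_2'$,
\[
\E\big[k(C_1,C_1')^2\big]
=\E\big[f(C_1,C_2)\,f(C_1',C_2)\,f(C_1,C_2')\,f(C_1',C_2')\big]=0,
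\]
because the four factors are independent and centered. Hence $FF^*=0$, and so
$F=0$.
\end{proof}

\begin{lem}\label{lem:dense}
If $t\ge0$ and $A\subseteq\Omega_1$ has probability one, then
$\{w_1(t,c):c\in A\}$ is dense in $\R^d$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:zero} to the coordinates of $\nabla G_s(u,\cdot)$ for all
rational $(s,u)$. After removing a null set from $A$, we have
\[
\E_{C_2}\big[f(c,C_2)\,\nabla G_s(u,C_2)\big]=0\qquad\text{for all }c\in A,
\]
first for rational $(s,u)$, and then for all $(s,u)$ by (\ref{eq:lip}). In
particular we may take $u=w_1(s,c)$. So for $c\in A$, equations (\ref{eq:w2})
and (\ref{eq:w1}) remain true with $v=w_2-f$ in place of $w_2$:
\[
\partial_sv(s,c,c_2)=-G_s(w_1(s,c),c_2),\qquad
\partial_sw_1(s,c)=-\E_{C_2}\big[v(s,c,C_2)\,\nabla G_s(w_1(s,c),C_2)\big].
\]
Moreover $v(0,\cdot,\cdot)=m$, and $|v|\le K_t$ up to time $t$.

Now compare two neurons $c,c'\in A$ through
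\[
D(s)=|w_1(s,c)-w_1(s,c')|+\E_{C_2}|v(s,c,C_2)-v(s,c',C_2)|.
\]
The two equations and (\ref{eq:lip}) give $D(s)\le D(0)+K_t\int_0^sD(r)\,dr$
for $s\le t$. The second term of $D(0)$ is zero, so Gronwall's inequality
yields
\[
|w_1(t,c)-w_1(t,c')|\le K_t\,|w_1^0(c)-w_1^0(c')|.
\]
Hence $w_1^0(c)\mapsto w_1(t,c)$ is a well-defined Lipschitz map on $w_1^0(A)$.
This set is dense by Assumption \ref{as:conv}.1, so the map extends to a
continuous $M:\R^d\to\R^d$. As $\partial_sw_1$ is bounded on $[0,t]$, there is
$R>0$ with $|M(u)-u|\le R$ for all $u$.

Given $p\in\R^d$, the map $u\mapsto p+u-M(u)$ sends the closed ball of radius
$R$ around $p$ into itself. By Brouwer's theorem it has a fixed point $u$, and
then $M(u)=p$. So $M$ is continuous and onto, and it carries the dense set
$w_1^0(A)$ to a dense set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph*{Step 1: Passing to the limit.}
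Since $\delta_t<\infty$ for some $t$, the function $\bar w_3$ is integrable,
and so is $\bar w_2(\cdot,c_2)$ for almost every $c_2$ with
$\bar w_3(c_2)\ne0$. Where $\bar w_3(c_2)=0$ we reset $\bar w_2(\cdot,c_2)$ to
$0$, which does not change $e_t$. The forward and backward passes are then
defined at $\bar W$.

Let $\psi$ be $\varphi_2$ or $\varphi_2'$. Both $\psi$ and $\varphi_1$ are
bounded and Lipschitz, so for $|x|\le K$,
\begin{align*}
&\big|w_3(t,c_2)\,\psi(H_2(x,c_2;W(t)))-\bar w_3(c_2)\,\psi(H_2(x,c_2;\bar W))\big|\\
&\quad\le K|w_3(t,c_2)-\bar w_3(c_2)|
+K|\bar w_3(c_2)|\,\big|H_2(x,c_2;W(t))-H_2(x,c_2;\bar W)\big|
\le Ke_t(c_2).
\end{align*}
The choice $\psi=\varphi_2$ gives $|H_3(x;W(t))-H_3(x;\bar W)|\le K\delta_t$.
As $\loss(y,\varphi_3(\cdot))$ is $K$-Lipschitz, it follows that
$\risk(W(t))\to\risk(\bar W)$ in $[0,\infty]$. As $\Delta_3^H$ is a bounded
Lipschitz function of $H_3$, the choice $\psi=\varphi_2'$ then gives
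\begin{equation}\label{eq:limit}
\E\big|\Delta_2^H(Z,C_2;W(t))-\Delta_2^H(Z,C_2;\bar W)\big|
\le K\big(1+\E|\bar w_3(C_2)|\big)\,\delta_t\to0.
\end{equation}

\paragraph*{Step 2: The backward signal vanishes.}
By (\ref{eq:w2}), the set
\[
A_t=\big\{c\in\Omega_1:\ \E_{C_2}|G_t(w_1(t,c),C_2)|\le\varepsilon_t\big\}
\]
has probability one. By Lemma \ref{lem:dense} and (\ref{eq:lip}), we get
$\E_{C_2}|G_t(u,C_2)|\le\varepsilon_t$ for \textit{every} $u\in\R^d$. Letting
$t\to\infty$ and using (\ref{eq:limit}), we find
$\E_{C_2}|G(u,C_2;\bar W)|=0$. Thus for almost every $c_2$, the continuous
function $G(\cdot,c_2;\bar W)$ vanishes at all rational points, hence
everywhere. This says that the bounded function
$x\mapsto\E[\Delta_2^H(Z,c_2;\bar W)\mid X=x]$ is orthogonal in
$L^2(\mathcal P_X)$ to every $\varphi_1(\langle u,\cdot\rangle)$. By Assumption
\ref{as:conv}.3, for almost every $c_2$,
\begin{equation}\label{eq:signal}
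\E\big[\Delta_2^H(Z,c_2;\bar W)\mid X\big]=0\quad\text{almost surely.}
\end{equation}

\paragraph*{Step 3: The third layer does not vanish.}
We claim that $\mathbb P(\bar w_3(C_2)\ne0)>0$. If $\xi_3=0$, this holds
because $\bar w_3=w_3^0$ almost everywhere. If $\xi_3=1$, then $\risk(W(0))$ is
finite, and the bounds preceding (\ref{eq:lip}) allow us to differentiate under
the expectations. The chain rule and (\ref{eq:w3})--(\ref{eq:w1}) give
\[
\frac{d}{dt}\risk(W(t))
=-\E|\partial_tw_1(t,C_1)|^2-\E|\partial_tw_2(t,C_1,C_2)|^2
-\E|\partial_tw_3(t,C_2)|^2\le0.
\]
Hence $\risk(\bar W)\le\risk(W(0))<\E_Z[\loss(Y,\varphi_3(0))]$. If $\bar w_3$
vanished almost everywhere, the two ends of this chain would be equal.

\paragraph*{Step 4: Concluding.}
Write $\bar y=\hat y(\cdot;\bar W)$. By Step 3, there is a $c_2$ that satisfies
(\ref{eq:signal}) and has $\bar w_3(c_2)\ne0$. The factor
$\varphi_3'(H_3(X;\bar W))\,\bar w_3(c_2)\,\varphi_2'(H_2(X,c_2;\bar W))$ of
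$\Delta_2^H$ is a function of $X$ without zeros. Dividing (\ref{eq:signal}) by
it, we obtain
\begin{equation}\label{eq:critical}
\E\big[\partial_2\loss(Y,\bar y(X))\mid X\big]=0\quad\text{almost surely.}
\end{equation}

In Case 1, every measurable $\tilde y$ satisfies
\[
\loss(Y,\tilde y(X))\ge\loss(Y,\bar y(X))
+\partial_2\loss(Y,\bar y(X))\,\big(\tilde y(X)-\bar y(X)\big).
\]
Integrate first over $Y$ given $X$, which removes the last term by
(\ref{eq:critical}), and then over $X$. This proves the first inequality in
\[
\risk(\bar W)\le\inf_{\tilde y}\E_Z[\loss(Y,\tilde y(X))]
\le\inf_V\risk(V)\le\risk(\bar W),
\]
and the other two hold by definition.

In Case 2, (\ref{eq:critical}) reads $\partial_2\loss(Y,\bar y(X))=0$ almost
surely, so $\risk(\bar W)=0$.

Since $\risk(W(t))\to\risk(\bar W)$ by Step 1, the theorem follows in both
cases. \qed

\section{Saturating activation: Remark \ref{rem:tanh}}\label{app:tanh}

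Independence of the initial weights was used only through Lemma
\ref{lem:dense}, in Step 2. It therefore suffices to prove (\ref{eq:signal}) in
the setting of Remark \ref{rem:tanh}.

Since $X\ne0$, Fubini's theorem shows that Lebesgue-almost every $u$ satisfies
$\mathbb P(\langle u,X\rangle=0)=0$. Fix such a $u$ and a time $t$. By full
support at initialization, there are neurons $c^{(n)}\in A_t$ with
$|w_1^0(c^{(n)})-nu|\le1$. Then $|w_1(t,c^{(n)})-nu|\le K_t$, so
$\tanh\langle w_1(t,c^{(n)}),X\rangle\to\operatorname{sign}\langle u,X\rangle$
almost surely as $n\to\infty$. By dominated convergence,
\[
\E_{C_2}\big|\E_Z\big[\Delta_2^H(Z,C_2;W(t))
\operatorname{sign}\langle u,X\rangle\big]\big|\le\varepsilon_t.
\]
Let $t\to\infty$ using (\ref{eq:limit}), and apply Fubini's theorem in
$(u,c_2)$. For almost every $c_2$, the finite signed measure
$\mu(dx)=\E[\Delta_2^H(Z,c_2;\bar W)\mid X=x]\,\mathcal P_X(dx)$ then satisfies
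$\int\operatorname{sign}\langle u,x\rangle\,\mu(dx)=0$ for almost every $u$.

Write $x=(x',1)$ and $u=(a,-b)$, and let $\mu_a$ be the image of $\mu$ under
$x\mapsto\langle a,x'\rangle$. For almost every $a$, the function
$b\mapsto\int\operatorname{sign}(s-b)\,\mu_a(ds)$ vanishes almost everywhere.
Its distributional derivative is $-2\mu_a$, so $\mu_a=0$. Hence the continuous
function $a\mapsto\int e^{i\langle a,x'\rangle}\mu(dx)$ vanishes identically.
By uniqueness of the Fourier transform, $\mu=0$, which is (\ref{eq:signal}).
\qed

\end{document}
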